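# The complexity of optimal input design and dual control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input design for linear systems is commonly made convex by evaluating an information criterion at the *expected* state–input covariance. The estimation error, however, depends on the *realized* covariance. We show that the number $N$ of runs, compared with the regressor dimension $d$, decides whether this substitution is harmless. For $N>4d$, the convex program solves the true A-optimal design problem within a factor $N/(N-4d)$, for every system and horizon. For $N$ a small constant times $d$, the true problem is NP-hard to approximate even within an exponential factor. For a single run, approximating it is PSPACE-complete, already for delay lines with two inputs. We extend the last result to Bayesian identification and to dual control of a fully observed linear time-invariant system with a Gaussian prior, Gaussian noise, quadratic cost and three unconstrained inputs.

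## I. Introduction

How accurately a linear system can be estimated from an experiment depends on the Gram matrix of the states and inputs that occur in it. This matrix is random. Design methods usually work with its mean or with a semidefinite relaxation, because this gives a convex program [1]–[4]. Bencherki, Lee, Matni and Rantzer [1] solve the resulting finite-horizon problem over all causal policies by Frank–Wolfe iterations. They use the same substitution to approximate dual control, whose exact solution has long been regarded as intractable [5]–[7].

This leaves two questions. How much does the substitution lose? And could another efficient method optimize the true criterion?

The guarantees of [2], [3] concern stable systems and sufficiently long experiments. For static regression with a finite pool of vectors, Nikolov, Singh and Tantipongpipat [8] round the A-optimal relaxation with ratio $N/(N-d+1)$ and prove NP-hardness within a constant factor at $N=d$. In finite Markov decision processes, the difference between expected and realized criteria is studied in [9], [10], and partial observation leads to PSPACE-completeness [11].

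Those hardness proofs place a combinatorial problem in a finite set of vectors, states or actions. Here the inputs are unconstrained, the dynamics are linear and time invariant, the state is observed, and the noise is Gaussian. We know of no earlier PSPACE-hardness proof for input design or dual control in this model.

Our starting point is that a linear combination of the regressors of a delay line is a product of polynomials. Prior information can therefore be chosen so that an experiment is informative only if its inputs satisfy prescribed quadratic equations. The disturbances supply random challenges, and the experimenter becomes the prover in an interactive proof.

**Contributions.**

1. We show that the covariance relaxation is accurate for $N>4d$, with no stability, mixing or controllability constants (Theorem 1).
2. We show that the order $d$ is necessary for any polynomial-time method unless P = NP, and that the problem is PSPACE-complete with fewer runs (Theorems 2 and 3).
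3. We prove PSPACE-completeness for Bayesian identification and linear quadratic (LQ) dual control (Theorems 3–5).
4. We deduce that near-optimal policies have no polynomial-size implementation unless PSPACE = MA (Corollary 1).

## II. Problem formulation

Let $z_t=(x_t,u_t)\in\mathbb R^d$, $d=n+m$, and $\theta=[A\ B]$. Consider
$$x_{t+1}=\theta z_t+w_t,\qquad x_0=0,\qquad t=0,\dots,H-1,\tag{1}$$
with independent $w_t\sim\mathcal N(0,\Sigma_w)$. An experiment consists of $N$ runs of (1). A policy may randomize and may use all earlier observations, including earlier runs. Let $\widehat\Sigma$ be the sum of $z_tz_t^\top$ over all runs and times. Define
$$f(\Sigma)=\operatorname{Tr}\big(W^{(1)}(\Sigma_0+\Sigma)^{-1}\big),\qquad \mathcal L=f(\widehat\Sigma)+\operatorname{Tr}(W^{(2)}\widehat\Sigma),\qquad J^\star=\inf_\pi\mathbb E^\pi\mathcal L.\tag{2}$$
The *budgeted form* minimizes $\mathbb Ef(\widehat\Sigma)$ subject to $\mathbb E\operatorname{Tr}(W^{(2)}\widehat\Sigma)\le\beta$. Replacing $\mathbb Ef(\widehat\Sigma)$ by $f(\mathbb E\widehat\Sigma)$ gives the problem of [1].

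**Assumption 1.** The matrices $\Sigma_w,\Sigma_0,W^{(1)},W^{(2)}$ are positive definite. In complexity statements the data are rational, $H$ and $N$ are written in unary, and $|\mathcal I|$ denotes the length of the instance.

### A. Motivation

Suppose that $\theta$ is unknown, with the conjugate prior
$$\operatorname{vec}\theta\sim\mathcal N(\operatorname{vec}\hat\theta,\ \Sigma_0^{-1}\otimes\Sigma_w).\tag{3}$$
Let $\Lambda_t$ be $\Sigma_0$ plus the Gram matrix of the regressors preceding $z_t$. Under any policy the posterior is Gaussian, with some mean $\bar\theta_t$ and covariance $\Lambda_t^{-1}\otimes\Sigma_w$. Given the history through $u_t$,
$$x_{t+1}\sim\mathcal N\big(\bar\theta_tz_t,\ (1+\lambda_t)\Sigma_w\big),\qquad\lambda_t=z_t^\top\Lambda_t^{-1}z_t.\tag{4}$$
The final posterior mean $\bar\theta$ has risk
$$\mathbb E\operatorname{Tr}\big(\Sigma_w^{-1}(\bar\theta-\theta)W^{(1)}(\bar\theta-\theta)^\top\big)=n\,\mathbb Ef(\widehat\Sigma).$$
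Thus the expectation belongs outside the inverse. As in [1], we first design for known $\theta$. Section V returns to (3).

**Lemma 1 (Variational formula).** *If $\Sigma_0^{-1}=F^\top F$, then for every matrix $Z$ and vector $a$,*
$$a^\top(\Sigma_0+ZZ^\top)^{-1}a=\min_c\ \|F(a-Zc)\|^2+\|c\|^2.\tag{5}$$

*Proof.* Minimize the quadratic in $c$ and apply the Woodbury identity. ∎

## III. The relaxation is accurate for many runs

Let $\mathcal C$ be the set of expected Gram matrices achievable in one run. It is convex, and every $\Sigma\in\mathcal C$ is induced by a policy $u_t=K_tx_t+\eta_t$ with independent zero-mean $\eta_t$ of prescribed covariance [1, proofs of Lemmas 1 and 4]. Taking the $\eta_t$ Gaussian gives a *Gaussian realization* of $\Sigma$.

Every policy of finite expected energy has $\mathbb E\widehat\Sigma/N\in\mathcal C$, since earlier runs act only as randomization for later ones. By Jensen's inequality,
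$$J_{\rm rel}:=\inf_{\Sigma\in\mathcal C}\ f(N\Sigma)+N\operatorname{Tr}(W^{(2)}\Sigma)\ \le\ J^\star.$$
This relaxation is a convex program of polynomial size in the per-step covariances.

**Theorem 1 (Many runs).** *Let $N>4d$ and $\Sigma\in\mathcal C$. Applying a Gaussian realization of $\Sigma$ independently in each run gives $\mathbb E\widehat\Sigma=N\Sigma$ and*
$$\mathbb E(\Sigma_0+\widehat\Sigma)^{-1}\preceq\big(\Sigma_0+(N-4d)\Sigma\big)^{-1}.\tag{6}$$
*Consequently $J_{\rm rel}\le J^\star\le\frac{N}{N-4d}J_{\rm rel}$. The same factor holds in the budgeted form, with the budget unchanged.*

*Proof.* See Appendix A. ∎

The proof uses Gaussian integration by parts, as in the Stein–Haff identity for Wishart matrices [12], but allows arbitrary correlations within a run. Related bounds for independent rank-one samples appear in [13].

**Remark 1 (The realization matters).** A covariance can also be realized by drawing one of finitely many policies at time zero [1, Remark 1]. Such a mixture need not satisfy (6). Take $H=1$, $m=2$, and $u_0$ uniform on $\{e_1,e_2\}$. With probability $2^{1-N}$ one input direction is never excited, so the input block of the left side of (6) diverges as $\Sigma_0\to0$.

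## IV. The problem is intractable for few runs

**Theorem 2 (Few runs).** *In each case below there is $c>0$ such that approximating $J^\star$ within a factor $\Gamma=2^{|\mathcal I|^c}$ is*

- *(i) PSPACE-hard for $N=1$ and $m=2$;*
- *(ii) PSPACE-hard on instances with $N\ge d^{1-\delta}$, for any fixed $\delta>0$;*
- *(iii) NP-hard on instances with $N\ge d/189$ and $H=63$.*

*This holds with $A$ nilpotent, all entries of $A,B$ in $\{0,1\}$, and $W^{(2)}=I$. It also holds in the budgeted form, even if the budget may be exceeded by the factor $\Gamma$. If $\Gamma$ is instead any fixed power of $d$, the eigenvalues of the matrices in Assumption 1, and their reciprocals, can be taken polynomially bounded in $d$.*

Hardness of approximation means hardness of distinguishing $J^\star\le J_0$ from $J^\star>\Gamma J_0$ for a given $J_0>0$. The next result places this decision problem in PSPACE.

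**Theorem 3 (Upper bound).** *The value $J^\star$ can be computed to additive accuracy $2^{-b}$ in space polynomial in $|\mathcal I|$ and $b$. This remains true for a given $x_0\ne0$, for $W^{(1)}=0$, and for $\theta$ drawn from (3).*

*Proof.* See Appendix E. ∎

The rest of this section constructs the instances for Theorem 2.

### A. From games to quadratic equations

Let $V(v_1,b_1,\dots,v_q,b_q)$ be a circuit of NAND gates, and let $|V|$ count its inputs and gates. In round $i$ a player chooses a bit $v_i$ and then sees a fair coin $b_i$. The player wins if $V=1$. By IP = PSPACE, in its public-coin form with perfect completeness [14], [15, Ch. 8], it is PSPACE-hard to distinguish:

- **YES:** some strategy always wins.
- **NO:** every strategy wins with probability at most $1/2$.

Fix $N$, a gap $\Gamma\ge2$, and a sufficiently large absolute integer $\alpha$. The construction uses a power of two $M$ and has dimension $d=O(N(|V|\log M)^3)$. Take the least $M$ with $M\ge\Gamma d^\alpha$, which is polynomial in $\Gamma N|V|$, and set
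$$\varepsilon=M^{-\alpha},\qquad\gamma=M^{-3},\qquad 2^k=M^6.$$
Exponents written $O(1)$ are absolute and do not depend on $\alpha$. A quantity is *bounded* if its norm is at most $M^{O(1)}$. We write $u\approx v$ if $\|u-v\|\le M^{O(1)}\varepsilon$. Multiplication by a bounded quantity preserves $\approx$.

Introduce real variables $\zeta_0,\dots,\zeta_K$. Here $\zeta_0=1$, and $\zeta_{2i-1}=v_i$, $\zeta_{2i}=y_i$ for $1\le i\le q$. The remaining variables are the gate outputs and, for each $i$, variables $b_{i,0},\dots,b_{i,k},\phi_i,\psi_i$. The circuit reads $b_{i,0}$ as its coin $b_i$. Impose:

- $x^2=x$ for every move $v_i$, digit $b_{i,l}$ and gate output;
- $o=1-xx'$ for every gate with inputs $x,x'$ and output $o$, and $o=1$ for the final gate;
- $y_i+1=2^{-k}\big(\phi_i+\sum_{l=0}^k2^lb_{i,l}\big)$ and $\phi_i-\phi_i^2=\psi_i^2$ for every $i$.

Homogenizing with $\zeta_0$ gives equations $Q(\zeta)=0$, $Q\in\mathcal Q$. Each $Q$ is a quadratic form with coefficients in $[-1,1]$. Define $\operatorname{par}(y)=\lfloor2^ky\rfloor\bmod2$.

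**Lemma 2 (Equations).**

*(i) If the $v_i$ are bits, $|y_i|<1$, and $V=1$ with coins $\operatorname{par}(y_i)$, then these values extend to a solution with all $|\zeta_\nu|\le1$.*

*(ii) Suppose $\zeta_0=1$, all $|Q(\zeta)|\le M^{-8}$, and each $2^ky_i$ is farther than $1/M$ from $\mathbb Z$. Then $V=1$ with coins $\operatorname{par}(y_i)$ and with each $v_i$ rounded to the nearest bit.*

*Proof.* For (i), use the binary digits and the fractional part of $2^k(y_i+1)$.

For (ii), put $\tau=M^{-8}$. Each variable subject to $x^2=x$ is within $2\tau$ of a bit, and the rounded values satisfy the gate equations exactly. Also $\phi_i\in[-\tau,1+\tau]$. Let $I_i$ be the integer with the rounded digits $b_{i,l}$. Then $2^k(y_i+1)$ is within $2^{k+3}\tau<1/M$ of $[I_i,I_i+1]$. It therefore lies inside this interval, and $b_{i,0}$ rounds to $\operatorname{par}(y_i)$. ∎

Place $\zeta_\nu$ at position $p_\nu=\nu+(2K+1)\nu^2$. This is a standard Sidon set: $p_\nu+p_{\nu'}$ determines $\nu+\nu'$ and $\nu^2+\nu'^2$, hence the pair $\{\nu,\nu'\}$. Put $L=2p_K+1$. For each $Q$ there is then a linear functional $\tau_Q$ on polynomials of degree below $L$, with coefficients in $[-1,1]$, such that
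$$\tau_Q(\sigma_\zeta^2)=Q(\zeta),\qquad\sigma_\zeta(X):=\sum_{\nu=0}^K\zeta_\nu X^{p_\nu}.\tag{7}$$

### B. A delay line checks the equations

The input is $u_t=(r_t,s_t)\in\mathbb R^N\times\mathbb R^N$. One state $g_t$ has a zero row in $\theta$, so it is pure noise, with $g_0=0$. The other states form delay lines. Apart from their disturbances, $z_t$ lists $r_{t-i},s_{t-i},g_{t-i}$ for the lags $0\le i<D:=6L$. Call this ideal list $z_t^\circ$, with signals equal to zero at negative times. Thus $d=(2N+1)D$. Set $H=D$.

Identify a vector in $\mathbb R^d$ with a triple $(\rho,\varsigma,\chi)$ of polynomials, whose coefficients of $X^{D-1-i}$ are its $r$-, $s$- and $g$-entries at lag $i$. Subscripts denote coefficients. Split each polynomial into blocks of length $L$, as in $\rho=\sum_{b=0}^5X^{bL}\rho^{[b]}$.

Let $R(X)$ be the $N\times N$ matrix whose column $j$ is $\sum_tr_tX^t$ from run $j$. Define $S(X)$ and the row vector $g(X)$ likewise. For $c\in\mathbb R[X]^N$ of degree below $D$, put $\mathcal Zc=\sum_{j,t}c_{j,D-1-t}\,z_t^{(j)}$, where $j$ indexes runs. Then $\widehat\Sigma=\mathcal Z\mathcal Z^\top$. The same combination of ideal regressors is
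$$\mathcal Z^\circ c=(Rc,\ Sc,\ gc)\bmod X^D.\tag{8}$$

Let $\Delta=\operatorname{diag}(1,\dots,N)$. Define a linear map $\mathcal T$ that lists the following coefficients of $(\rho,\varsigma,\chi)$:

- (T1) those of $\rho^{[0]},\rho^{[1]},\rho^{[2]}$;
- (T2) $\varsigma_t$ for $t<3L$, $t\notin\{p_1,\dots,p_K\}$;
- (T3) $\mathbf 1^\top\varsigma_{p_{2i}}-\chi_{p_{2i}}$ for $1\le i\le q$;
- (T4) those of $\rho^{[3]},\rho^{[4]}$;
- (T5) those of $\rho^{[5]}-\varsigma^{[3]}$;
- (T6) those of $\varsigma^{[4]}-\Delta\varsigma^{[3]}$;
- (T7) $\tau_Q(\mathbf 1^\top\varsigma^{[5]})$ for $Q\in\mathcal Q$.

Write $\mathcal T_{\rm lo}$ for (T1)–(T3), and note that $\|\mathcal T\|_F\le d^{O(1)}$. For $j=1,\dots,N$ define the targets
$$a_j=(e_j,\ e_j,\ 0),\qquad a_j'=\big((X^{3L}+jX^{4L})e_j,\ 0,\ 0\big).$$
The target $a_j$ checks the format of the inputs and that the noise was copied correctly. The target $a'_j$ forces $c$ to contain a copy of the input polynomial, so that its square appears in (T7).

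**Lemma 3 (Certificates).**

*(i) Suppose run $j$ has $r=e_j$ and $s=\sigma_\zeta e_j$, where $\zeta$ solves the equations, $\zeta_0=1$, and $y_i=g_{p_{2i}}$. Then $\mathcal T(a_j-\mathcal Z^\circ c_j)=0$ and $\mathcal T(a'_j-\mathcal Z^\circ c'_j)=0$ for*
$$c_j=e_j,\qquad c'_j=(X^{3L}+jX^{4L}+X^{5L}\sigma_\zeta)e_j.$$

*(ii) Conversely, suppose $R,S,g$ are bounded and, for every $j$, there are bounded $c_j,c'_j$ with*
$$\mathcal T_{\rm lo}(a_j-\mathcal Z^\circ c_j)\approx0,\qquad\mathcal T(a'_j-\mathcal Z^\circ c'_j)\approx0.$$
*Then $R_0$ is invertible, so $R^{-1}$ exists as a power series. Define $\zeta^j$ by $\zeta^j_0=1$ and*
$$\zeta^j_\nu=\begin{cases}(gR^{-1})_{p_\nu}e_j,&\nu\in\{2,4,\dots,2q\},\\ e_j^\top(SR^{-1})_{p_\nu}e_j,&\text{other }\nu\ge1.\end{cases}\tag{9}$$
*Then $Q(\zeta^j)\approx0$ for all $Q$ and $j$.*

*Proof.* See Appendix B. ∎

The certificates may depend on the whole experiment. The values (9), in contrast, depend causally on the signals. This prevents a policy from revising a move after seeing a later coin.

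### C. The instance

Set
$$F=\begin{bmatrix}\varepsilon^{-1}\mathcal T\\ \varepsilon^4I\end{bmatrix},\quad\Sigma_0=(F^\top F)^{-1},\quad W^{(1)}=\varepsilon^4I+\sum_j\big(a_ja_j^\top+a_j'a_j'^\top\big),\quad W^{(2)}=I.\tag{10}$$
Let $\Sigma_w$ be diagonal, with standard deviation $\gamma$ in the row of $g_t$ and $\varepsilon^4$ in all other rows. The instance is computable in time polynomial in $|V|$, $N$ and $\log\Gamma$.

**Lemma 4 (Gap).** *There is $J_0=d^{O(1)}$ such that $J^\star\le J_0$ in the YES case. In the NO case, every policy satisfies $\mathbb P(\mathcal L\le M^2)\le2/3$.*

*Proof.* See Appendix C. ∎

Appendix D deduces Theorem 2. The lemma also shows that the gap does not come from rare events: in the NO case the loss is large with probability at least $1/3$.

## V. Extensions and applications

We now take $N=1$ and draw $\theta$ from the prior (3). The policy knows the prior and observes the state.

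### A. Input design for system identification

By Section II-A, (2) is now the Bayes risk of identification, divided by $n$, plus the energy spent on the true system. This is the exact counterpart of the certainty equivalent design step in [1, Sec. V-C].

**Theorem 4 (Identification).** *Under the prior (3), approximating $J^\star$ within $2^{|\mathcal I|^c}$ is PSPACE-hard for some $c>0$, even with two inputs and nilpotent $\hat A$. The same holds in the budgeted form.*

*Proof.* See Appendix F. ∎

### B. Dual control

Set $W^{(1)}=0$ and include $x_0$ in the instance. Then
$$J^\star=\inf_\pi\ \mathbb E\sum_{t=0}^{H-1}z_t^\top W^{(2)}z_t$$
is the optimal cost of LQ dual control. This is the problem that [1, Sec. V-D] approximates at each update time, with the same form of prior.

**Theorem 5 (Dual control).** *Approximating the optimal cost of LQ dual control within $\Gamma=2^{|\mathcal I|^c}$ is PSPACE-hard for some $c>0$. This holds with three inputs, nilpotent $\hat A$, diagonal positive definite $\Sigma_w$ and $W^{(2)}$, and $\mathbb E\|\theta-\hat\theta\|_F^2\le1/\Gamma$. For $\Gamma$ any fixed power of $d$, it holds with $\|x_0\|$ and the eigenvalues of $\Sigma_0^{\pm1},\Sigma_w^{\pm1},(W^{(2)})^{\pm1}$ polynomially bounded in $d$.*

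*Proof.* See Appendix G. ∎

In these instances the posterior is available in closed form, and control with known $\theta$ is a Riccati recursion. The difficulty lies in choosing how to probe. The theorem is consistent with $\sqrt T$ regret bounds [16], which describe long horizons for a fixed system.

### C. Size of near-optimal policies

One might hope to compute a good policy offline and store it, for example as a neural network [7]. Call a policy *digital* if it is implemented by a randomized Boolean circuit that causally maps fixed-point roundings of the states to fixed-point inputs.

**Corollary 1.** *Consider the problem of Theorem 2(i), 4 or 5, with its constant $c$. If every instance has a digital policy of polynomial size with $\mathbb E\mathcal L\le2^{|\mathcal I|^c}J^\star$, then PSPACE = MA.*

*Proof.* Lemma 4 holds for all three constructions, as shown in the Appendix. Merlin sends the circuit. Arthur simulates one experiment and accepts if the computed loss is at most $M^2/2$.

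Polynomial precision suffices for the simulation. Each state coordinate after time zero has conditional density at most $\varepsilon^{-4}$, so the precision can be chosen to reproduce all roundings, and the loss within $1$, with probability $0.99$.

In the YES case some circuit has $\mathbb E\mathcal L\le\Gamma J_0\le M$, and Arthur accepts with probability at least $0.9$. In the NO case he accepts with probability at most $0.7$. Repetition amplifies this gap. ∎

## VI. Conclusion

For known dynamics, optimizing the expected covariance is nearly exact once the number of runs is a large multiple of the dimension. At a small multiple, no polynomial-time method has a comparable worst-case guarantee unless P = NP. With one run, approximating optimal input design, Bayesian identification or LQ dual control is PSPACE-complete.

The hard instances use a structured prior and at least two inputs. Isotropic priors, single-input systems, and the exact constant in the threshold for $N/d$ remain open.

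## Appendix

### A. Proof of Theorem 1

Let $Z_i$ be the matrix of regressors of run $i$. The $Z_i$ are i.i.d. centered Gaussian matrices with $\mathbb EZ_iZ_i^\top=\Sigma$.

*The case $\Sigma=I$.* Write $Z_i=\sum_l\xi_{il}A_l$, with independent standard normal $\xi_{il}$ and fixed matrices satisfying $\sum_lA_lA_l^\top=I$. Put $S=\sum_iZ_iZ_i^\top$. For $\mu>0$ and a unit vector $a$, let
$$Y=(S+\mu I)^{-1},\qquad v=Ya,\qquad\sigma_a=a^\top Ya.$$
Then $\partial v/\partial\xi_{il}=-Y(A_lZ_i^\top+Z_iA_l^\top)v$.

Apply Gaussian integration by parts to $v^\top Sv=\sum_{i,l}\xi_{il}\,v^\top A_lZ_i^\top v$. This is justified by $\|Y\|\le1/\mu$, and gives
$$\mathbb E\,v^\top Sv=N\,\mathbb E\|v\|^2-\sum_{i,l}\mathbb E\big\|Y^{1/2}(A_lZ_i^\top+Z_iA_l^\top)v\big\|^2.$$
Bounding operator norms by Frobenius norms,
$$\sum_{i,l}\|Y^{1/2}A_lZ_i^\top v\|^2\le\operatorname{Tr}(Y)\,v^\top Sv,\qquad\sum_{i,l}\|Y^{1/2}Z_iA_l^\top v\|^2\le\operatorname{Tr}(YS)\|v\|^2\le d\|v\|^2.$$
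Since $v^\top Sv\le\sigma_a$ and $\sigma_a^2\le\|v\|^2$, it follows that
$$(N-2d)\,\mathbb E\sigma_a^2\le\mathbb E\big[(1+2\operatorname{Tr}Y)\sigma_a\big].$$
Let $\bar\sigma=\max_a\|\sigma_a\|_{L^2}\in(0,1/\mu]$. Then $\|\operatorname{Tr}Y\|_{L^2}\le d\bar\sigma$, and Cauchy–Schwarz gives $(N-2d)\bar\sigma^2\le(1+2d\bar\sigma)\bar\sigma$. Hence $\bar\sigma\le1/(N-4d)$. Letting $\mu\downarrow0$ shows that $S$ is almost surely invertible and $\mathbb ES^{-1}\preceq I/(N-4d)$.

*General $\Sigma$.* The case $\Sigma=0$ is trivial. Otherwise write $\Sigma=UU^\top$ with $U$ of full column rank. Then $\widehat\Sigma=USU^\top$, with $S$ as above in dimension at most $d$. By (5), for every fixed $b$,
$$\mathbb E\,a^\top(\Sigma_0+\widehat\Sigma)^{-1}a\le\|F(a-Ub)\|^2+\mathbb E\,b^\top S^{-1}b\le\|F(a-Ub)\|^2+\frac{\|b\|^2}{N-4d}.$$
Minimizing over $b$ and using (5) again proves (6). The remaining claims follow from $\Sigma_0+(N-4d)\Sigma\succeq\frac{N-4d}N(\Sigma_0+N\Sigma)$. ∎

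### B. Proof of Lemma 3

*(i)* By (8), $\mathcal Z^\circ c_j=(e_j,\sigma_\zeta e_j,ge_j)$. It agrees with $a_j$ under (T1) and (T2). Both vectors vanish under (T3)–(T7).

The vector $\mathcal Z^\circ c'_j$ is zero in blocks 0–2. In blocks 3–5, its $\rho$-part is $(e_j,je_j,\sigma_\zeta e_j)$ and its $\varsigma$-part is $(\sigma_\zeta e_j,j\sigma_\zeta e_j,\sigma_\zeta^2e_j)$. It agrees with $a'_j$ under (T4). Both vectors vanish under the other rows, using (7) for (T7).

*(ii)* Work modulo $X^{3L}$. The sum of the operator norms of the coefficients is a submultiplicative norm on matrix polynomials. By (T1), $R\,[c_1\cdots c_N]\approx I$. A Neumann series shows that $R$ is invertible and $R^{-1}\approx[c_1\cdots c_N]$. In particular $R^{-1}$ is bounded.

Put $\Phi=SR^{-1}$. Rows (T2) and (T3) give
$$\Phi\approx\Psi:=I+\sum_{\nu=1}^K\Phi_{p_\nu}X^{p_\nu},\qquad\mathbf 1^\top\Psi_{p_{2i}}\approx(gR^{-1})_{p_{2i}}.\tag{11}$$
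Note that $\deg\Psi^2<L$.

Now fix $j$ and write $(\rho,\varsigma,\chi)=\mathcal Z^\circ c'_j$. Row (T1) gives $Rc'_j\approx0$ modulo $X^{3L}$, so the lower half of $c'_j$ is $\approx0$. We may set it to zero without affecting the hypotheses. The upper halves of $\rho$ and $\varsigma$, divided by $X^{3L}$, then satisfy
$$\varsigma^{\rm up}=\Phi\rho^{\rm up}\approx\Psi\rho^{\rm up}\pmod{X^{3L}}.$$
By (T4) and (T5), $\rho^{\rm up}\approx e_j+jX^Le_j+X^{2L}\varsigma^{[3]}$. Comparing blocks in order gives
$$\varsigma^{[3]}\approx\Psi e_j,\qquad\varsigma^{[4]}\approx j\Psi e_j,\qquad\varsigma^{[5]}\approx\Psi^2e_j.$$
Row (T6) now gives $(jI-\Delta)\Psi e_j\approx0$. Hence $\Psi e_j\approx\sigma e_j$, where $\sigma=e_j^\top\Psi e_j$, and so $\varsigma^{[5]}\approx\sigma^2e_j$. By (9) and (11), $\sigma\approx\sigma_{\zeta^j}$. Finally, (T7) and (7) give $Q(\zeta^j)\approx0$. ∎

### C. Proof of Lemma 4

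To reuse the argument for Theorems 4 and 5, write the dynamics as
$$x_{t+1}=\hat\theta z_t+\Sigma_w^{1/2}(GFz_t+\xi_t),\tag{12}$$
where $\hat\theta$ is the delay system and the $\xi_t$ are standard normal. Here $G=0$. Under the prior (3), $G$ has independent standard normal entries.

Let $\Xi$ be one plus the Euclidean norm of all entries of $G$ and $\xi$. There are $d^{O(1)}$ entries. Thus $\mathbb E\Xi^2\le d^{O(1)}$, and Gaussian concentration gives $\mathbb P(\Xi>x)\le e^{-x^2/8}$ for $x\ge M$.

Each delay cell is disturbed by at most $\varepsilon^4\Xi(1+\|Fz_t\|)$ per step. Therefore, if $\Xi\le M$ and $\|z_{t'}\|\le M/\varepsilon$ for all $t'<t$, then
$$\|z_t-z_t^\circ\|\le M^{O(1)}\varepsilon^2.\tag{13}$$

*YES case.* In run $j$, apply $r_0=e_j$ and $s_{p_\nu}=\zeta_\nu e_j$, and set all other inputs to zero. Take $y_i=g_{p_{2i}}$, which is observed before that input is chosen. Choose $v_i$ by the winning strategy against the earlier coins $\operatorname{par}(y_{i'})$. Choose the remaining variables by Lemma 2(i). If some $|y_i|\ge1$, apply $s=0$ from then on instead.

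On $\{\Xi\le M\}$, all $|g_t|\le\gamma M<1$. By induction, (13) holds and $\|z_t\|\le d^{O(1)}$. For each target $a$, Lemma 3(i) supplies a certificate $c$ with $\|c\|\le d^{O(1)}$, and (13) gives $\|F(a-\mathcal Zc)\|\le1$. Also $\varepsilon^4\operatorname{Tr}\Sigma_0^{-1}\le1$. By (5), $\mathcal L\le d^{O(1)}$.

On $\{\Xi>M\}$, iterating (12) gives $\mathcal L\le\Xi^{O(\alpha H)}$. Since $H\le d\le M^{1/\alpha}$, the tail bound shows that this event contributes at most $1$ to the expectation.

*NO case.* Fix a policy and let $\mathcal G=\{\mathcal L\le M^2,\ \Xi\le M\}$. On $\mathcal G$ all $\|z_t\|\le M$. By (5), each target $a$ has a vector $c$ with $\|c\|\le M$ and $\|\mathcal T(a-\mathcal Zc)\|\le M\varepsilon$. By (13), the hypotheses of Lemma 3(ii) hold. For $\alpha$ large, all $|Q(\zeta^j)|\le M^{-8}$ on $\mathcal G$.

We extract a play of the game from the last run, without conditioning on $\mathcal G$. The matrix $R_0$ is known after the first input of that run. If it is invertible, choose $j$ maximizing $|(R_0^{-1})_{Nj}|$. Define $y_i=\zeta^j_{2i}$ by (9), and let $v_i$ be the bit nearest to $\zeta^j_{2i-1}$. If $R_0$ is singular, set $y_i=v_i=0$.

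Let $\mathcal F_i$ be the history through the input at time $p_{2i}-1$ of the last run. The move $v_i$ is $\mathcal F_i$-measurable. Since $g_0=0$ in every run, $y_i$ involves only coefficients of $R^{-1}$ of order below $p_{2i}$. Hence
$$y_i=(R_0^{-1})_{Nj}\,g^{(N)}_{p_{2i}}+\text{an }\mathcal F_i\text{-measurable term}.\tag{14}$$
Thus $y_i$ is conditionally Gaussian, with an $\mathcal F_i$-measurable standard deviation $\omega_i$, equal to zero if $R_0$ is singular. The last column of $R_0$ has $\ell_1$-norm at most $M^2$ on $\mathcal G$, and its product with the last row of $R_0^{-1}$ is $1$. Therefore
$$\omega_i\ge\gamma M^{-2}=M^{-5}\quad\text{on }\mathcal G.\tag{15}$$

If $\omega_i\ge M^{-5}$, put $U_i=2^ky_i\bmod2$. Otherwise draw $U_i$ independently and uniformly from $[0,2)$. Adjoin $U_i$ to the later histories.

In the first case, the conditional density $\varphi$ of $2^ky_i$ has total variation $2\max\varphi\le1/M$. The density of $U_i$ is $\sum_{l\in\mathbb Z}\varphi(u+2l)$, which is half a Riemann sum of mesh $2$. It differs from $1/2$ by at most $1/M$. In both cases, the conditional law of $U_i$ is therefore within $1/M$ of uniform in total variation distance, whatever conditional mean the policy has arranged.

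Use $b_i=\lfloor U_i\rfloor$ as the coins. A move cannot increase the optimal winning probability of the remaining fair game. Each coin increases it by at most $1/M$ in expectation. Hence $\mathbb P(V=1)\le1/2+q/M$.

The probability that some $U_i$ is within $1/M$ of an integer is at most $3q/M$. Outside that event, $\mathcal G$ implies $V=1$, by (15) and Lemma 2(ii). Thus
$$\mathbb P(\mathcal G)\le\tfrac12+4q/M.\tag{16}$$
Adding $\mathbb P(\Xi>M)\le1/M$ proves the claim. ∎

### D. Proof of Theorem 2

*(i), (ii).* By Lemma 4, $J^\star\le J_0$ in the YES case and $J^\star\ge M^2/3>2\Gamma J_0$ in the NO case.

For the budgeted form, take $\beta=J_0$. In the YES case a feasible policy has $\mathbb Ef\le J_0$. In the NO case every policy with expected energy at most $\Gamma\beta$ has $\mathbb Ef>\Gamma J_0$.

Run the construction with gap $2^{|V|}$. Then $d=O(N|V|^6)$. Take $N=1$ for (i), and a sufficiently large fixed power of $|V|$ for (ii). The length $|\mathcal I|$ is polynomial in $|V|$, so the gap is at least $2^{|\mathcal I|^c}$ for some $c>0$.

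For a polynomial factor, let the gap be a large fixed power of $N|V|$. Then $M$ is polynomial in $d$, which gives the eigenvalue bounds.

*(iii).* We reduce from positive one-in-three satisfiability [17]. Given triples from $\{1,\dots,N\}$, this asks for bits $\zeta^1_1,\dots,\zeta^N_1$ that sum to $1$ on every triple.

Use the construction with $q=0$, $K=1$ and the single equation $\zeta_1^2=\zeta_0\zeta_1$. Then $p_1=4$ and $L=9$. Add a seventh block, so that $H=D=63$ and $d=63(2N+1)\le189N$. Append to $\mathcal T$ the coefficients of $\rho^{[6]}$ and the number $\mathbf 1^\top\varsigma^{[6]}_{p_1}$. For each triple with indicator vector $\iota$, add to $W^{(1)}$ the outer product of the target
$$\big(X^{6L}\iota,\ X^{6L+p_1}e_1,\ 0\big).$$

Given a solution, use $r=e_j$ and $s=(1+\zeta_1^jX^{p_1})e_j$ in run $j$. The old certificates remain valid, since their $\rho$- and $\varsigma$-parts vanish in block 6. The new targets have certificates $X^{6L}\iota$. As in Appendix C, $J^\star\le d^{O(1)}$.

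Conversely, suppose $\mathcal G$ occurs. Appendix B, applied modulo $X^{6L}$, gives $\Psi\approx\operatorname{diag}(1+\zeta_1^jX^{p_1})$, with each $\zeta_1^j$ approximately a bit.

For the certificate $c$ of a new target, (T1) and (T4) give $\rho^{[0]},\dots,\rho^{[4]}\approx0$. Then $\varsigma^{[3]}\approx0$, and (T5) gives $\rho^{[5]}\approx0$. Applying the bounded inverse of $R$ modulo $X^{3L}$ twice shows $c\approx0$ modulo $X^{6L}$. Thus $\varsigma^{[6]}\approx\Psi\iota$, and the last appended row gives $\sum_j\iota_j\zeta_1^j\approx1$.

Rounding yields a solution. If there is none, $\mathcal G$ is empty and $J^\star\ge M^2/3$. Choose the gap as $2^N$ or as a power of $d$, and conclude as before. ∎

### E. Proof of Theorem 3

Write $\mathsf E$ for bounds of the form $2^{\operatorname{poly}(|\mathcal I|,b)}$, and number the steps of all runs consecutively. Note that $0\le f\le\mathsf E$.

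*Bounding the inputs.* Let $\varrho_t$ be the posterior expectation of $(2+\|\theta\|)^{2H}$. Applying zero input from step $t$ onward has conditional expected remaining loss at most $\mathsf E(1+\|x_t\|^2)\varrho_t$. Switch a policy permanently to zero input as soon as $\lambda_{\min}(W^{(2)})\|u_t\|^2$ would exceed this number. This does not increase its expected loss.

Within a run, the modified policy satisfies
$$1+\|x_{t+1}\|\le\mathsf E\,(1+\|\theta\|)\sqrt{\varrho_t}\,(1+\|w_t\|)(1+\|x_t\|).$$
Hölder's inequality, conditional Jensen and Gaussian moment bounds give $\mathbb E\max_t\|z_t\|^4\le\mathsf E$.

Now also switch to zero as soon as $\|u_t\|_\infty$ would exceed a level $B_u$. The same moment bound holds, uniformly in $B_u$. The two policies differ with probability at most $\mathsf E/B_u^4$, so their expected losses differ by at most $\mathsf E/B_u^2$. An exponentially large $B_u$ makes this at most $2^{-b-2}$.

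*Bounding the states.* Every policy with inputs in this box has $\mathbb E\max_t\|z_t\|^4\le\mathsf E$. Discarding trajectories that leave a sufficiently large box of states, again of exponential size, changes its expected loss by at most $2^{-b-2}$.

*Discretization.* The truncated optimal value is an alternation of minima over inputs and integrals over states. Its integrand is $\mathcal L$ times the product of the transition densities from (1) or (4).

Since $\Lambda_t\succeq\Sigma_0$ and all transition covariances dominate $\Sigma_w$, the integrand is $\mathsf E$-Lipschitz on the boxes. It can be evaluated to exponential accuracy in polynomial time. The volume of integration is at most $\mathsf E$. Replacing minima and integrals by their versions on a sufficiently fine grid, of mesh $1/\mathsf E$, therefore adds error at most $2^{-b-2}$.

The resulting expression has polynomial depth, and its indices have polynomial length. Depth-first evaluation uses polynomial space. ∎

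### F. Proof of Theorem 4

Use (10) with $N=1$ and prior mean equal to the delay system. Change the noise standard deviation in the row of $g_t$ to $\gamma\varepsilon$. With $G_g$ and $\xi_{g,t}$ denoting that row of $G$ and $\xi_t$,
$$g_{t+1}=\gamma\varepsilon(G_gFz_t+\xi_{g,t}).\tag{17}$$
Only two steps of Appendix C change.

*YES case.* On $\{\Xi\le M\}$, suppose $|g_{t'}|<1$ for $t'\le t$. Then $\|Fz_t\|\le d^{O(1)}/\varepsilon$ by (13), so
$$|g_{t+1}|\le\gamma\,\Xi\,d^{O(1)}<1.\tag{18}$$
The induction and the rest of the argument go through.

*NO case.* We must reprove the bound $\omega_i\ge M^{-5}$ on $\mathcal G$. By (4) and (14), $y_i$ is conditionally Gaussian with
$$\omega_i=\gamma\varepsilon\sqrt{1+\lambda_t}\,/\,|r_0|,\qquad t=p_{2i}-1<L.$$
One row of (T5) reads the $r$-entry at lag $t$ minus the $s$-entry at lag $t+2L$. It equals $r_0$ on $z_t^\circ$ and vanishes on all earlier ideal regressors.

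Let $Z$ contain the regressors before time $t$, and let $c$ attain the minimum in (5) for $a=z_t$. On $\mathcal G$, this row and (13) give
$$|r_0|\le\varepsilon\|F(z_t-Zc)\|+M^{O(1)}\varepsilon^2(1+\|c\|)\le2\varepsilon\sqrt{1+\lambda_t}.$$
Hence $\omega_i\ge\gamma/2\ge M^{-5}$. Lemma 4 holds, and Appendix D applies. ∎

### G. Proof of Theorem 5

We modify the instance of Appendix F so that two large disturbances reach $g$. They can be cancelled only if the two target directions have been learned.

*Construction.* Add a third input $h_t$, which enters $g_{t+1}$ with nominal coefficient $1$. Add a further delay line with cells $0,\dots,D+1$ and noise standard deviation $\varepsilon^4$. The initial state is $1/\varepsilon$ in cell $0$ and zero elsewhere. Ideally, this pulse occupies cell $t$ at time $t$.

For an enlarged regressor with old part $z^{\rm old}$ and cell values $\kappa_i$, define
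$$\mathcal Tz:=\mathcal T\big(z^{\rm old}+\kappa_Da'_1+\kappa_{D+1}a_1\big).$$
Define $F$ and $\Sigma_0$ from this map as in (10). Take $H=D+3$ and $W^{(1)}=0$. Let $W^{(2)}$ be diagonal, with weight $\gamma^{-2}$ on $g_t$, weight $1$ on $r_t$ and $s_t$, and weight $\varepsilon^2$ on every other entry.

Estimate (13) remains valid, with the ideal pulse and $h_t$ included in $z_t^\circ$. Before time $D$, the ideal pulse does not affect $\mathcal T$. Moreover,
$$\mathbb E\|\theta-\hat\theta\|_F^2=\operatorname{Tr}(\Sigma_w)\|F\|_F^2\le\gamma^2d^{O(1)}\le1/\Gamma.$$

*YES case.* Use the inputs $r,s$ of Appendix C. Set $h_t=0$ except at $t=D$ and $t=D+1$. At these times let $c$ be the certificate $c'_1$, respectively $c_1$, of Lemma 3(i), and apply
$$h_t=-\varepsilon^{-1}\sum_{t'<D}c_{D-1-t'}\,g_{t'+1}.$$
Equation (17) holds before time $D$. At the two special times it follows that
$$g_{t+1}/\gamma=G_gF(\varepsilon z_t-\mathcal Zc)+\varepsilon\xi_{g,t}-\sum_{t'<D}c_{D-1-t'}\,\xi_{g,t'}.$$

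Work by induction on $\{\Xi\le M\}$. In $\mathcal T(\varepsilon z_t^\circ-\mathcal Z^\circ c)$, the target cancels by Lemma 3(i). What remains is $\varepsilon\mathcal T$ applied to the old part of $z_t^\circ$, whose entries are at most $1$ in magnitude. With (13), this gives $\|F(\varepsilon z_t-\mathcal Zc)\|\le d^{O(1)}$.

Thus (18) holds at all times and $\|z_t\|\le d^{O(1)}/\varepsilon$, which sustains the induction. Consequently $\mathcal L\le d^{O(1)}\Xi^2$. The event $\{\Xi>M\}$ contributes at most $1$, as before. Hence $J^\star\le d^{O(1)}$.

*NO case.* Add to the definition of $\mathcal G$ the conditions $\varepsilon^2\lambda_t\le M^4$ for $t=D,D+1$. If one fails, (4) shows that $g_{t+1}/\gamma$ has conditional standard deviation above $M^2$. It then has magnitude at most $M$ with conditional probability at most $1/M$. Therefore
$$\mathbb P(\mathcal L\le M^2)\le\mathbb P(\mathcal G)+3/M.$$

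On $\mathcal G$, the signals $r,s,g$ are bounded and $\|z_t\|\le M/\varepsilon$, so (13) holds. Apply (5) to $\varepsilon z_D$ and the preceding regressors. Since $\mathcal T(\varepsilon z_D)\approx\mathcal Ta'_1$, there is a bounded $c'$ with $\mathcal T(a'_1-\mathcal Z^\circ c')\approx0$.

Applying (5) to $\varepsilon z_{D+1}$ gives a bounded $c$ and a bounded scalar $\vartheta$ with
$$\mathcal Ta_1\approx\mathcal T\mathcal Z^\circ c+\vartheta\,\mathcal Tz_D.$$
Here $\mathcal Tz_D=\varepsilon^{-1}\mathcal Ta'_1$ plus a bounded vector, and $\|\mathcal Ta'_1\|\ge1$. All other terms are bounded, so $\vartheta\approx0$. Since $\mathcal T_{\rm lo}a'_1=0$, we obtain $\mathcal T_{\rm lo}(a_1-\mathcal Z^\circ c)\approx0$.

The hypotheses of Lemma 3(ii) are met. By (4), the variables $y_i$ remain conditionally Gaussian for any choice of $h$, and the bound on $\omega_i$ from Appendix F is unchanged. Thus (16) holds and $\mathbb P(\mathcal L\le M^2)\le2/3$. Choosing the gap as in Appendix D completes the proof. ∎
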